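# Asymptotic Expansions of Arbitrary Order for the Number of Customers in the $M/G/1$ Retrial Queue with Strong Subexponential Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary number of customers in the stable $M/G/1$ retrial queue is known through its generating function, so approximations to its tail rely on asymptotic analysis. Liu and Zhao obtained a two-term expansion for a class of second order regularly varying service time tails of index $-a<-2$. In this paper, we obtain expansions with any number of terms, for both point and tail probabilities, whenever the number of arrivals during a service time is strong subexponential. This condition holds for every strong subexponential service time, and it is necessary for the expansion of the point probabilities. No density, second order condition or moment beyond the mean is required. For service time tails given by finitely many powers and a remainder of smaller power order, we convert the result into an expansion in powers and logarithms, plus one explicit term for the remainder. This extends the theorem of Liu and Zhao to every $a>1$ and corrects one of its constants.

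## 1 Introduction

The tail of the stationary queue length measures how often a system is severely congested. With heavy-tailed service times, the first order approximation to this tail can converge slowly. It is therefore useful to have an expansion of arbitrary order, by which we mean that the relative error after $n$ terms is $O(\eta_j^n)$ at level $j$, for every $n$ and one sequence $\eta_j\to0$.

We study this question for the $M/G/1$ retrial queue. Customers arrive in a Poisson stream of rate $\lambda$. A customer who finds the server busy enters an orbit and retries at rate $\mu$, independently of the others, until the server is found idle. Service times are i.i.d. and positive, with distribution $F_\beta$, tail $\bar F_\beta$, Laplace–Stieltjes transform $\beta(\cdot)$ and moments $\beta_n$. We assume throughout that $\rho=\lambda\beta_1<1$, and write $L_\mu$ for the stationary number of customers in the system. A general reference is Falin and Templeton (1997) [8].

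The first order equivalence between the tails with and without retrials was proved by Shang, Liu and Li (2006) [20] and extended by Masuyama (2014) [17]. Liu, Min and Zhao [15] found the asymptotics of the difference of the two tails under regular variation. The work closest to ours is Liu and Zhao (2018) [16], which gives two terms of $P\{L_\mu>j\}$ when, for large $t$,
$$\bar F_\beta(t)=t^{-a}\big(r_1+r_2t^{-h}L_0(t)\big),\tag{1.1}$$
with $a>2$, $h>0$, $r_1>0$ and $L_0$ slowly varying. We know of no higher order result for this model with heavy tails.

More is known about random sums, which include the waiting time in the ordinary $M/G/1$ queue. Second order results are given by Omey and Willekens (1986, 1987) [18, 19], Geluk and Pakes (1991) [11] and Lin [14], under regularity conditions or second order conditions on the two-fold convolution. Higher order expansions are given by Willekens and Teugels (1992) [21], Barbe and McCormick [3], Barbe, McCormick and Zhang [4], and Albrecher, Hipp and Kortschak (2010) [1]. These rely on additional smoothness and moment conditions. We show that the queue length needs no such conditions.

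Put
$$f(x)=\bar F_\beta(x/\lambda),\qquad \pi_j(x)=\frac{e^{-x}x^j}{j!},\qquad q_j=\int_0^\infty\pi_j(x)f(x)\,dx,\qquad \bar q_j=\sum_{l>j}q_l .$$
Then $q_j$ is the probability of more than $j$ arrivals during a service time. The sequence $(q_j)$ is positive and nonincreasing, with sum $\rho$. Our assumption says that this number of arrivals is strong subexponential.

**Assumption S.** $\ \sum_{m=0}^jq_mq_{j-m}\sim2\rho\,q_j$ as $j\to\infty$.

By Lemma 2.1 below, it holds whenever $F_\beta$ belongs to the strong subexponential class $\mathcal S^*$ of Klüppelberg [13], that is, $\bar F_\beta>0$ and $\int_0^t\bar F_\beta(u)\bar F_\beta(t-u)\,du\sim2\beta_1\bar F_\beta(t)$. The following distributions belong to $\mathcal S^*$ (see [10, 13]):

(i) distributions with finite mean and a regularly varying tail of index $-a\le-1$;

(ii) lognormal distributions;

(iii) Weibull distributions, $\bar F_\beta(t)=e^{-t^v}$ with $0<v<1$.

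We now define the terms of the expansion. For a power series $X(z)$, let $[X]_j$ be the coefficient of $z^j$ and let $\overline X(j)=\sum_{l>j}[X]_l$. Set
$$s=1-z,\quad Q(z)=\sum_{j\ge0}q_jz^j,\quad U=\frac{Q-\rho}{1-\rho},\quad \theta=\frac{\lambda}{\mu(1-\rho)},\quad (IX)(z)=\int_z^1X(u)\,du .$$
Define $\Pi_1,\Pi_2,\dots$ by the formal identity in $\varepsilon$
$$1+\sum_{k\ge1}\Pi_k\varepsilon^k=\frac{1-\varepsilon\rho s-\varepsilon^2(1-\rho)sU}{1-\varepsilon U}\exp\Big\{-\varepsilon\theta\rho s-\theta\sum_{i\ge1}\varepsilon^{i+1}I(U^i)\Big\}.\tag{1.2}$$
Each $\Pi_k$ is a polynomial in $s$, $U$ and the $I(U^i)$. For example,
$$\Pi_1=U-\rho(1+\theta)s,\qquad \Pi_2=U^2-(1+\rho\theta)sU-\theta IU+\theta\rho^2(1+\theta/2)s^2 .\tag{1.3}$$

To describe the error, write $\nabla x_j=x_j-x_{j-1}$. We call $(\sigma_j)_{j\ge1}$ a *scale* if $1\le\sigma_j\le j$, $\sigma_j$ is nondecreasing and unbounded, $\sigma_j/j$ is nonincreasing, and
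$$\nabla^kq_j=O(\sigma_j^{-k}q_j)\quad\text{for every }k\ge0.\tag{1.4}$$
Given a scale, put
$$\eta_j=\omega(\sigma_j),\qquad \omega(x)=\sup_{l\ge0}\frac1{q_l}\sum_{0\le m\le l/2}\min(1,m/x)\,q_mq_{l-m}\quad(x\ge1).$$

Our main result is the following.

**Theorem 1.** (i) *Under Assumption S, a scale exists. For every scale, $\eta_j\downarrow0$, $[\Pi_k]_j=O(\eta_j^{k-1}q_j)$ for each $k$, and for every $n\ge1$, as $j\to\infty$,*
$$P\{L_\mu=j\}=\sum_{k=1}^n[\Pi_k]_j+O(\eta_j^{\,n}q_j),\tag{1.5}$$
$$P\{L_\mu>j\}=\sum_{k=1}^n\overline{\Pi_k}(j)+O(\eta_j^{\,n}\bar q_j).\tag{1.6}$$
*For $j\ge2$, the first terms are $q_j/(1-\rho)$ and $\bar q_j/(1-\rho)$, respectively.*

(ii) *Conversely, if $P\{L_\mu=j\}\sim q_j/(1-\rho)$, then Assumption S holds.*

Thus the expansion holds to all orders as soon as the first order approximation to the point probabilities is valid.

**Remark 1.1.** The following rates are verified in Section 2.

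- For any regularly varying tail with $a>1$, one can take $\eta_j=O(j^{-\epsilon})$ for some $\epsilon>0$.
- For the Pareto, Hall/Weiss, Burr and folded Student tails, one can take $\eta_j$ of order $j^{-1}$, $j^{-1}\log j$ or $j^{1-a}$, according as $a>2$, $a=2$ or $1<a<2$.
- In examples (ii) and (iii), one can take $\eta_j=O(j^{-1}\log j)$ and $\eta_j=O(j^{v-1})$, respectively.

We derive two further results. Theorem 3 is a two-term expansion under Assumption S whose remainder does not involve a scale, and Corollary 5.1 evaluates it in examples (i)–(iii). Theorem 4 is an expansion in powers and logarithms for power-type tails. Its Corollary 6.1 covers (1.1) for every $a>1$, including the exceptional index $a=3/2$.

The use of convolution algebras for such problems goes back to Chover, Ney and Wainger (1973) [7] and Grübel (1987) [12], and an algebraic treatment of higher order terms appears in [3, 4]. Our proof adds two ingredients. First, the Poisson arrivals provide the smoothness (1.4) automatically. Second, there is a notion of order which needs no higher moments and is respected both by products and by the integral $I$ that the retrials introduce.

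Section 2 collects preliminaries, and Section 3 contains the key estimates. Section 4 proves Theorem 1. Sections 5 and 6 give the explicit expansions, and Section 7 ends with remarks and numerical results.

## 2 Preliminary

In this section, we rewrite the generating function of $L_\mu$ and study the sequence $(q_j)$. The letter $C$ denotes constants that may change from line to line.

By [8, Chapter 1] (see also [16, Section 2]),
$$\Psi(z):=Ez^{L_\mu}=\frac{(1-\rho)(1-z)\beta(\lambda-\lambda z)}{\beta(\lambda-\lambda z)-z}\exp\Big\{-\frac\lambda\mu\int_z^1\frac{1-\beta(\lambda-\lambda u)}{\beta(\lambda-\lambda u)-u}\,du\Big\}.$$
We have $Q(z)=\int_0^\infty e^{-sx}f(x)\,dx$ and $\beta(\lambda s)=1-sQ$. Hence
$$\Psi=\big(1-\rho s-(1-\rho)sU\big)\,G\,e^Z,\qquad G=\frac{1-\rho}{1-Q}=\frac1{1-U},\qquad Z=-\theta\rho s-\theta I(G-1).\tag{2.1}$$

We use the elementary identities
$$\sum_{m=0}^j\pi_m(x)\pi_{j-m}(y)=\pi_j(x+y),\qquad\sum_{l>j}\pi_l(x)=\int_0^x\pi_j(y)\,dy,\qquad\nabla\pi_j=-\pi_j',\tag{2.2}$$
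and the Chernoff bound for the gamma density $\pi_j$:
$$\int_{|x-j-1|>y}\pi_j(x)\,dx\le2e^{-y^2/(4(j+1))},\qquad0\le y\le j+1.\tag{2.3}$$
By (2.3) and the uniform convergence theorem [5], $\int\pi_jg\sim g(j)$ for every bounded regularly varying function $g$.

**Lemma 2.1.** *Suppose that $f>0$, that $g$ is locally integrable on $[0,\infty)$, and that $g(x)/f(x)\to c\in\mathbb R$. Then $q_j^{-1}\int_0^\infty\pi_jg\to c$. In particular, $F_\beta\in\mathcal S^*$ implies Assumption S.*

*Proof.* For fixed $K$, the integrals of $\pi_j|g|$ and $\pi_jf$ over $[0,K]$ are $O(K^j/j!)$. Integration over $[2K,2K+1]$ gives $q_j\ge c_K(2K)^j/j!$ with $c_K>0$. So $[0,K]$ is negligible, which proves the first assertion. For the second, take $g=f*f$ and use (2.2). ∎

**Lemma 2.2.** *Under Assumption S, $q_{j-1}\sim q_j$, $\log q_j=o(j)$, and $\omega(x)\downarrow0$ as $x\to\infty$. Moreover, $x\omega(x)$ is nondecreasing, and*
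$$\sum_{m\ge0}\min(1,m/x)\,q_m\le\omega(x),\qquad\sum_{x\le m\le l-x}q_mq_{l-m}\le2\omega(x)q_l .\tag{2.4}$$

*Proof.* Since $q_{j-m}\ge q_j$, Assumption S gives, for each integer $K\ge1$,
$$\limsup_{j\to\infty}\Big[2q_1\Big(\frac{q_{j-1}}{q_j}-1\Big)+\frac1{q_j}\sum_{K<m<j-K}q_mq_{j-m}\Big]\le2\bar q_K .$$
Both summands are nonnegative. Letting $K\to\infty$ gives $q_{j-1}\sim q_j$, and hence $\log q_j=o(j)$.

In the definition of $\omega$, the terms with $m>K$ contribute at most $3\bar q_K$ once $l\ge l_0(K)$. The terms with $m\le K$ or $l<l_0(K)$ contribute $O(1/x)$. Thus $\omega(x)\to0$. The other statements follow from the definition, from $q_{l-m}\ge q_l$, and from symmetry. ∎

Consequently, for any scale,
$$\eta_j\downarrow0,\qquad j\eta_j\text{ is nondecreasing},\qquad 1/j\le1/\sigma_j\le\eta_j/q_1 .\tag{2.5}$$
Also, an exponentially small sequence is $O(j^{-k}q_j)$ for every $k$.

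**Lemma 2.3.** *Suppose that Assumption S holds.*

(i) *Let $\Lambda_l=1+\log(1/q_l)$. Then $\sigma_j=\max\{1,\inf_{l\ge j}(l/\Lambda_l)^{1/2}\}$ is a scale.*

(ii) *Let $(\sigma_j)$ have the properties of a scale other than (1.4). Suppose that $f$ is infinitely differentiable for large $x$, with $f^{(k)}(x)=O(\sigma_{\lceil x\rceil}^{-k}f(x))$ for every $k$. Then $(\sigma_j)$ is a scale.*

*Proof.* By (2.2), $\nabla^kq_j=(-1)^k\int_0^\infty\pi_j^{(k)}f$.

(i) We have $1\le\sigma_j\le\sqrt j$, and $\sigma_j\uparrow\infty$ because $\Lambda_l=o(l)$. Since $\Lambda_l$ is nondecreasing, $\sigma_{j+1}^2\le(1+1/j)\sigma_j^2$. So $\sigma_j/j$ is nonincreasing.

Fix $k$ and put $y=(8(k+1)j\Lambda_j)^{1/2}$, so that $\sqrt j\le y=o(j)$. The derivatives of $\log\pi_j(x)$ are $j/x-1$ and $\pm(i-1)!\,j/x^i$ for $i\ge2$. On $|x-j|\le y$, the $i$th derivative is therefore $O((y/j)^i)$. Hence $|\pi_j^{(k)}|\le C(\Lambda_j/j)^{k/2}\pi_j$ there, and this region contributes $O(\sigma_j^{-k}q_j)$.

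Elsewhere we use $f\le1$ and $|\pi_j^{(k)}|\le2^k\sum_{i=0}^k\pi_{j-i}$. By (2.3), the contribution is $O(e^{-y^2/(8j)})=O(q_j^{k+1})$. This is $O(j^{-k}q_j)$, since $jq_j\le\rho$.

(ii) Integrate by parts $k$ times on $[j/2,\infty)$. The boundary terms and the integral over $[0,j/2]$ are exponentially small. The remaining integral $\int_{j/2}^\infty\pi_jf^{(k)}$ is $O(\sigma_j^{-k}q_j)$, because $\sigma_{\lceil x\rceil}\ge\sigma_j/2$ for $x\ge j/2$. ∎

We can now verify Remark 1.1. If $f$ is regularly varying, then $q_j\sim f(j)$ and $q_{l-m}\le Cq_l$ for $m\le l/2$. Hence $\omega(x)\asymp\sum_m\min(1,m/x)q_m$, which is $O(x^{-\delta})$ for $0<\delta<\min(1,a-1)$. Lemma 2.3(i) gives $\sigma_j\asymp(j/\log j)^{1/2}$. For the named families, Lemma 2.3(ii) allows $\sigma_j=j$.

For the lognormal and Weibull distributions, Lemma 2.3(ii) allows $\sigma_j=j/(1+\log j)$ and $\sigma_j=j^{1-v}$, respectively. Their hazard rates are eventually nonincreasing, which gives the first of the following two facts. The second is checked directly.
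$$\frac{f(x-y)}{f(x)}\le C\frac{f(y)}{f(2y)}\quad(0\le y\le x/2),\qquad\int_0^\infty\frac{yf(y)^2}{f(2y)}\,dy<\infty .\tag{2.6}$$
By (2.2) and (2.6), for $l\ge2$,
$$\sum_{m=0}^lm(l-m)q_mq_{l-m}=\int_0^\infty\pi_{l-2}(x)\int_0^xy(x-y)f(y)f(x-y)\,dy\,dx\le C(l-1)q_{l-1}.$$
Thus $\omega(x)=O(1/x)$, and the stated rates follow.

The following notation is used in the sequel:

- $|X|_1=\sum_j|[X]_j|$. Note also that $[s^kX]_j=\nabla^k[X]_j$.
- $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.
- The *splitting at level $M$* is $X=X^++X^-$, where $[X^+]_l=\chi(l/M)[X]_l$. The polynomial $X^-$ has degree less than $2M$.

## 3 Asymptotic analysis for products and integrals of generating functions

In this section, Assumption S holds and a scale is fixed. For an integer $M\ge1$, define
$$\|X\|_M=\sup_{l\ge M}\frac1{q_l}\sum_{m=0}^{l-M}|[X]_m|\,q_{l-m}.$$

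**Definition 3.1.** For $n\ge1$, let $\mathcal J_n$ be the set of real power series $X$ satisfying the following two conditions.

$(\mathrm C_n)$ For every $k\ge0$, $[s^kX]_j=O(\eta_j^{n-1}\sigma_j^{-k}q_j)$.

$(\mathrm M_n)$ There are $d$ and $C$ such that, for every $M\ge1$, one can write
$$X=\sum_{i=0}^d(\sigma_Ms)^iX_{i,M}\qquad\text{with}\qquad\|X_{i,M}\|_M\le C\eta_M^{\,n}.$$

The first condition controls the coefficients of $X$. The second controls the effect of multiplying by $X$, and takes the place of moment conditions. The sets $\mathcal J_n$ are linear spaces and decrease with $n$.

**Theorem 2.** *Under Assumption S, the following hold for $n,n'\ge1$.*

(i) *$X\in\mathcal J_1$ if and only if $X$ satisfies $(\mathrm C_1)$ and $X(1)=0$.*

(ii) *If $X\in\mathcal J_n$ and $Y\in\mathcal J_{n'}$, then $XY\in\mathcal J_{n+n'}$.*

(iii) *If $X\in\mathcal J_n$, then $IX\in\mathcal J_{n+1}$.*

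(iv) *If $X$ satisfies $(\mathrm C_1)$ and $\Phi$ is a power series with radius of convergence greater than $|X|_1$, then $\Phi(X)$ satisfies $(\mathrm C_1)$.*

We first list the properties of $\|\cdot\|_M$ needed in the proof.

**Lemma 3.1.** *The following hold, with constants independent of $M$.*

(a) *If $[Y]_l=0$ for $l<M$ and $|[Y]_l|\le q_l$ for all $l$, then $[XY]_l=0$ for $l<M$ and $|[XY]_l|\le\|X\|_M\,q_l$ for all $l$.*

(b) *$|X|_1\le\|X\|_M$ and $\|XX'\|_M\le\|X\|_M\|X'\|_M$.*

(c) *If $X$ is a polynomial of degree at most $m$, then $\|X\|_M\le e^{Cm/\sigma_M}|X|_1$.*

(d) *If $1\le x\le M$, $[X]_m=0$ for $m<x$ and $|[X]_m|\le q_m$ for all $m$, then $\|X\|_M\le2\omega(x)$.*

(e) *If $X$ satisfies $(\mathrm C_n)$ and is split at level $M$, then $|[s^kX^+]_l|\le C_k\eta_M^{n-1}\sigma_M^{-k}q_l$ for all $l$, and $\|X^+\|_M\le C\eta_M^{\,n}$.*

*Proof.* Part (a) restates the definition. In (b), the first inequality follows from $q_{l-m}\ge q_l$. For the second, replace all coefficients by their absolute values and apply (a) twice, starting from $Y=\sum_{l\ge M}q_lz^l$.

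By (1.4), $\|z^m\|_M=\sup_{l\ge M}q_l/q_{l+m}\le(1+C/\sigma_M)^m$, which gives (c). Part (d) follows from (2.4).

For (e), the $i$th differences of $\chi(l/M)$ are $O(M^{-i})=O(\sigma_M^{-i})$. For $l\ge M$ we have $\eta_l\le\eta_M$ and $\sigma_l\ge\sigma_M$. The Leibniz rule for differences gives the first bound. The second follows from (d), since $\omega(M)\le\eta_M$. ∎

### 3.1 A proof of Theorem 2(i) and (ii)

(i) If $X\in\mathcal J_1$, then $|X(1)|=|X_{0,M}(1)|\le C\eta_M\to0$. Conversely, suppose that $(\mathrm C_1)$ holds and $X(1)=0$. With $\sigma=\sigma_M$,
$$X=-(\sigma s)\sum_{1\le m<\sigma}[X]_m\frac{1+z+\dots+z^{m-1}}{\sigma}+\sum_{m\ge\sigma}[X]_m(z^m-1).$$
Both sums have $\|\cdot\|_M$-norm $O(\eta_M)$, by (2.4) and Lemma 3.1(c), (d). This is $(\mathrm M_1)$.

(ii) Condition $(\mathrm M_{n+n'})$ follows by multiplying the two decompositions and using Lemma 3.1(b). For $(\mathrm C_{n+n'})$, fix $k$ and split $X$ and $Y$ at level $M=\lfloor j/5\rfloor$. Then
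$$XY=XY^++YX^+-X^+Y^++X^-Y^- .$$
For large $j$, the polynomial $s^kX^-Y^-$ has degree less than $j$. By $(\mathrm M_n)$ and Lemma 3.1(a), (e),
$$|[s^kXY^+]_j|\le\sum_{i=0}^d\sigma_M^i\,\big|[X_{i,M}\cdot s^{k+i}Y^+]_j\big|\le C\eta_M^{n+n'-1}\sigma_M^{-k}q_j .$$
The same bound holds for $YX^+$ by symmetry, and for $X^+Y^+$ by Lemma 3.1(a), (e). Finally, $\eta_M\le(j/M)\eta_j$ and $\sigma_M\ge(M/j)\sigma_j$, so $M$ may be replaced by $j$ in the bound. ∎

### 3.2 A proof of Theorem 2(iii) and (iv)

(iii) For $j\ge1$ we have $[IX]_j=-[X]_{j-1}/j$. Thus $(\mathrm C_{n+1})$ follows from the Leibniz rule, Lemma 2.2 and (2.5).

For $(\mathrm M_{n+1})$, write $\sigma=\sigma_M$ and recall that $1/\sigma\le C\eta_M$. It suffices to show that, for fixed $k$ and any $Y$ with $\|Y\|_M<\infty$,
$$I\big((\sigma s)^kY\big)=\sum_{i=0}^{k+1}(\sigma s)^iY_i\qquad\text{with}\qquad\|Y_i\|_M\le C_k\,\sigma^{-1}\|Y\|_M .\tag{3.1}$$
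We divide the terms $[Y]_mz^m$ into two groups.

For $m\le\sigma$, the substitution $u=1-ts$ gives
$$I\big((\sigma s)^kz^m\big)=\sigma^{-1}(\sigma s)^{k+1}\int_0^1t^k(1-t+tz)^m\,dt .$$
The integral is a polynomial of degree at most $\sigma$ whose $|\cdot|_1$-norm is at most $1$. By Lemma 3.1(b), (c), this group has the form (3.1).

For $m>\sigma$, repeated integration by parts gives
$$I\big((\sigma s)^kz^m\big)=\frac{\sigma^kk!\,m!}{(m+k+1)!}-\sum_{i=0}^k\frac{k!}{(k-i)!}\,\frac{\sigma^i\,m!}{(m+i+1)!}\,(\sigma s)^{k-i}z^{m+i+1}.$$
Here $\sigma^im!/(m+i+1)!\le1/\sigma$. Multiply by $[Y]_m$ and sum over $m>\sigma$. The constant term is at most $k!\,\sigma^{-1}|Y|_1$ in absolute value. The factor of $(\sigma s)^{k-i}$ has norm at most $k!\,\sigma^{-1}\|z^{i+1}\|_M\|Y\|_M$. This proves (3.1).

(iv) We prove a bound of Kesten's type for differences. Choose $r,r'$ with $|X|_1<r<r'$ and $r'$ below the radius of convergence of $\Phi(u)=\sum_n\Phi_nu^n$. By Lemma 3.1(c), (d),
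$$\|X\|_M\le e^{CK/\sigma_M}|X|_1+C\omega(K)\qquad(1\le K\le M).$$
Hence there is $M_0\geq1$ such that $\|X\|_M\le r$ for all $M\ge M_0$.

Fix $k$, and let $j\ge2k$ and $1\le n\le j/(4M_0)$. Split $X$ at level $M=\lfloor j/(4n)\rfloor\ge M_0$. Then $s^k(X^-)^n$ has degree less than $j$, and
$$X^n-(X^-)^n=X^+\sum_{i=0}^{n-1}X^i(X^-)^{n-1-i}.$$
We have $\|X^-\|_M\le r$ and $\sigma_M\ge\sigma_j/(8n)$. So Lemma 3.1(a), (b), (e) give
$$|[s^kX^n]_j|\le C_k\,nr^{n-1}(8n)^k\sigma_j^{-k}q_j .$$
This bound is summable against $|\Phi_n|$. For $n>j/(4M_0)$ we use $|[s^kX^n]_j|\le2^kr^n$ and $|\Phi_n|\le C(r')^{-n}$. The total contribution of these $n$ is exponentially small in $j$, and is therefore $O(\sigma_j^{-k}q_j)$. ∎

## 4 Asymptotic expansion of arbitrary order for $L_\mu$

In this section, we complete the proof of Theorem 1.

*Proof of part (i).* Lemma 2.3 provides a scale, and $\eta_j\downarrow0$ by (2.5). By Theorem 2(i), (ii), the series satisfying $(\mathrm C_1)$ form the algebra $\mathcal J_0=\mathbb R+\mathcal J_1$, and each $\mathcal J_n$ is an ideal in it.

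We have $s,U\in\mathcal J_1$. Since $|Q|_1=\rho<1$, Theorem 2(iv) gives $G\in\mathcal J_0$. Then $G-1=UG\in\mathcal J_1$, and $Z\in\mathcal J_1$ by Theorem 2(iii). Now
$$G=\sum_{k=0}^nU^k+U^{n+1}G,\qquad e^Z=\sum_{k=0}^n\frac{Z^k}{k!}+Z^{n+1}\Phi(Z),$$
where $\Phi$ is entire. Both remainders belong to $\mathcal J_{n+1}$, and so does $I(U^{n+1}G)$. By (2.1), $\Psi$ is therefore congruent modulo $\mathcal J_{n+1}$ to a polynomial in $s$, $U$ and $I(U),\dots,I(U^n)$.

Give $s$ and $U$ weight $1$, and give $I(U^i)$ weight $i+1$. By Theorem 2, a monomial of weight $k$ belongs to $\mathcal J_k$. By (1.2), the monomials of weight $k\le n$ add up to $\Pi_k$. Hence $\Pi_k\in\mathcal J_k$ and
$$\Psi-1-\Pi_1-\dots-\Pi_n\in\mathcal J_{n+1}.$$
This gives (1.5) and the bound on $[\Pi_k]_j$. Since $\eta_j$ is nonincreasing, summing (1.5) gives (1.6). ∎

*Proof of part (ii).* We use the standard Fatou argument for converses of this kind (cf. [2, 14]). Write $\Psi=(1-\rho)H\sum_{n\ge0}Q^n$, where $H=\beta(\lambda s)e^Z$ is a probability generating function with $[H]_0>0$. Then
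$$\frac{P\{L_\mu=j\}}{q_j}=(1-\rho)\sum_{n,m\ge0}[H]_m\frac{[Q^n]_{j-m}}{q_j}.$$
In the $n$-fold convolution, keep only the terms in which $n-1$ indices are at most $K$, and then let $K\to\infty$. By the monotonicity of $(q_j)$,
$$\liminf_{j\to\infty}\,[Q^n]_{j-m}/q_j\ge n\rho^{n-1}.$$
With the weights $(1-\rho)[H]_m$, these lower bounds add up to $1/(1-\rho)$, which is the assumed limit. Applying Fatou's lemma to all terms except $(n,m)=(2,0)$ gives $\limsup_j[Q^2]_j/q_j\le2\rho$. Together with the lower bound, this is Assumption S. ∎

## 5 Second order approximation for the tail probability of $L_\mu$

In this section, we estimate the remainder after two terms without reference to a scale. Put
$$D_j=\sum_{k,l\le j<k+l}q_kq_l,\qquad e_j=\sum_{l\ge j}\frac{q_l}{l+1}.$$

**Theorem 3.** *Under Assumption S, as $j\to\infty$,*
$$P\{L_\mu>j\}=\frac{\bar q_j}{1-\rho}+\frac{D_j-\bar q_j^{\,2}}{(1-\rho)^2}+\frac{(1+\rho\theta)q_j+\theta e_j}{1-\rho}+o\big(D_j+\bar q_j^{\,2}+e_j\big).$$

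*Proof.* Let $X$ and $Y$ have summable coefficients, with $X(1)=Y(1)=0$. Separating the pairs $(k,l)$ with $\max(k,l)>j$ gives
$$\overline{XY}(j)=\sum_{k,l\le j<k+l}[X]_k[Y]_l-\overline X(j)\overline Y(j).\tag{5.1}$$
By (1.3) and (5.1), the explicit terms in the theorem equal $\overline{\Pi_1}(j)+\overline{\Pi_2}(j)$ for $j\ge2$.

Let $\mathcal D$ be the span of the products $XY$, where $X\in\mathcal J_1$ and $Y$ is either $X'X''$ or $IX'$ with $X',X''\in\mathcal J_1$. This is an ideal of $\mathcal J_0$. Modulo $\mathcal D$, we have $G\equiv1+U+U^2$ and $e^Z\equiv1+Z+\theta^2\rho^2s^2/2$. Also $Z=-\theta\rho s-\theta IU-\theta I(U^2G)$. Hence
$$\Psi\equiv1+\Pi_1+\Pi_2-\theta I(U^2G)\pmod{\mathcal D}.$$
Since $[U^2G]_j=o(q_j)$, the tail of $I(U^2G)$ is $o(e_j)$. It remains to show that $\overline{XY}(j)=o(D_j+\bar q_j^{\,2})$ for each of the products spanning $\mathcal D$.

We have $[X]_j=O(q_j)$ and $\nabla[X]_j=o(q_j)$. Since $Y\in\mathcal J_2$, we also have $\epsilon_K:=\sup_{l>K}|[Y]_l|/q_l\to0$. Separating $l\le K$ in (5.1) gives, for fixed $K$,
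$$|\overline{XY}(j)|\le C\epsilon_K(D_j+\bar q_j^{\,2})+Cq_j\Big|\sum_{l\le K}l[Y]_l\Big|+o(q_j).\tag{5.2}$$
By monotonicity, $D_j\ge q_j\sum_{l\le j}lq_l$. In particular, $q_j=O(D_j)$.

If $\sum_llq_l=\infty$, the last two terms in (5.2) are $o(D_j)$. If $\sum_llq_l<\infty$, then $\sum_ll[Y]_l=Y'(1)=0$ for both forms of $Y$, so the sum in (5.2) tends to $0$ as $K\to\infty$. In either case, letting $j\to\infty$ and then $K\to\infty$ completes the proof. ∎

**Corollary 5.1.** *Let $\Delta_j=P\{L_\mu>j\}-\bar q_j/(1-\rho)$. Suppose that $\bar F_\beta$ is regularly varying with index $-a\le-1$. Then*
$$\Delta_j=\begin{cases}\dfrac{1+o(1)}{1-\rho}\Big[1+\theta\Big(\rho+\dfrac1a\Big)+\dfrac{\lambda^2\beta_2}{1-\rho}\Big]q_j,&\text{if }\beta_2<\infty,\\[3mm] \dfrac{2+o(1)}{(1-\rho)^2}\;q_j\sum_{l\le j}lq_l,&\text{if }a=2,\ \beta_2=\infty,\\[3mm] \Big[-\dfrac{\Gamma(2-a)^2}{\Gamma(3-2a)}+o(1)\Big]\dfrac{\bar q_j^{\,2}}{(1-\rho)^2},&\text{if }1\le a<2,\end{cases}$$
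*where $1/\Gamma(0)=0$. For lognormal service times, and for Weibull service times with $0<v<1$, the first line holds with $1/a$ replaced by $0$.*

The gamma quotient is the constant found for random sums by Omey and Willekens [18].

*Proof.* In the regularly varying case, $q_j\sim f(j)$, and Karamata's theorem [5] gives $e_j\sim q_j/a$. Put $m_j=\sum_{l\le j}lq_l$, and note that
$$D_j=2\sum_{l\le j/2}q_l\sum_{j-l<k\le j}q_k+\Big(\sum_{j/2<k\le j}q_k\Big)^2 .$$

If $a\ge2$, then $m_j$ is slowly varying and $j^2q_j=o(m_j)$. The terms with $l\le\epsilon j$ give $2q_jm_j$, up to a factor that is asymptotically between $1$ and $(1-\epsilon)^{-a}$. The other terms, and also $\bar q_j^{\,2}$, are $O(j^2q_j^2)$. Thus $D_j\sim2q_jm_j$ and $\bar q_j^{\,2}=o(D_j)$. Since $2m_j\to\lambda^2\beta_2$, the first two lines follow.

If $1<a<2$, the terms with $l\le\epsilon j$ are $O(\epsilon^{2-a}j^2q_j^2)$, and the rest is a Riemann sum. Therefore
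$$\frac{D_j}{j^2q_j^2}\to\int_0^1x^{-a}\,\frac{(1-x)^{1-a}-1}{a-1}\,dx=\frac1{(a-1)^2}\Big[1-\frac{\Gamma(2-a)^2}{\Gamma(3-2a)}\Big],$$
while $\bar q_j\sim jq_j/(a-1)$. If $a=1$, then $D_j=O(j^2q_j^2)=o(\bar q_j^{\,2})$. In both cases $q_j=o(\bar q_j^{\,2})$, which gives the third line.

In the lognormal and Weibull cases, put $\bar f(x)=\int_x^\infty f$. By (2.2) and (5.1), $D_j-\bar q_j^{\,2}=\int\pi_jg$, where
$$g(x)=\int_x^\infty f*f-2\rho\bar f(x)=2\int_0^{x/2}f(y)\big(\bar f(x-y)-\bar f(x)\big)\,dy+O\big(\bar f(x/2)^2\big).$$
Here $\bar f(x/2)^2=o(f(x))$. So (2.6) and dominated convergence give $g\sim\lambda^2\beta_2f$, and Lemma 2.1 yields $D_j-\bar q_j^{\,2}\sim\lambda^2\beta_2q_j$. The same lemma, together with Jensen's inequality, gives
$$\bar q_j^{\,2}\le\int\pi_j\bar f^{\,2}=o(q_j),\qquad e_j=\int_0^\infty\pi_j(x)\int_x^\infty\frac{f(y)}y\,dy\,dx=o(q_j).$$
The assertion now follows from Theorem 3. ∎

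## 6 Expansion of the tail probability for power-type service times

In this section, we evaluate the terms of (1.6) under the assumption that
$$f(x)=\sum_{i=1}^dc_ix^{-a_i}+R(x)\quad(x\ge1),\qquad R(x)=O(x^{-b}),\tag{6.1}$$
where $1<a=a_1<\dots<a_d<b$ and $c_1>0$. No smoothness of $R$ is assumed. Put $w_j=\int_1^\infty\pi_jR=O(j^{-b})$ and $\bar w_j=\sum_{l>j}w_l$.

**Theorem 4.** *Suppose that (6.1) holds, and let $0<\delta<\min(1,a-1)$. Then*
$$P\{L_\mu>j\}=\sum_{\gamma\le b-1+\delta}j^{-\gamma}p_\gamma(\log j)+\frac{\bar w_j}{1-\rho}+O(j^{1-b-\delta}).$$
*The sum is over the numbers $\gamma=k_0+\sum_{i=1}^dk_i(a_i-1)$, where the $k_i$ are nonnegative integers and $k_1+\dots+k_d\ge1$. The $p_\gamma$ are polynomials, and they are constants if no $a_i$ is an integer. They are obtained by substituting (6.4) for $U$ in (1.2) and applying (6.2).*

By decreasing $b$ slightly and increasing $\delta$ by the same amount, we may assume that $b$ is not an integer.

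We recall some standard facts (see Flajolet and Odlyzko [9]). For real $\gamma$ and integers $l\ge0$, $[s^\gamma\log^ls]_j=O(j^{-1-\gamma}\log^lj)$. For $\gamma>0$ and large $j$,
$$\overline{s^\gamma\log^ls}\,(j)=-\frac{\partial^l}{\partial\gamma^l}\,\frac{\Gamma(j+1-\gamma)}{\Gamma(1-\gamma)\,j!}.\tag{6.2}$$
This has a complete asymptotic expansion in the functions $j^{-\gamma-k}\log^ij$, with $k\ge0$ and $i\le l$. In particular,
$$\frac{\Gamma(j+1-\gamma)}{j!}=j^{-\gamma}\Big[1+\frac{\gamma(\gamma-1)}{2j}+\frac{(\gamma+1)\gamma(\gamma-1)(3\gamma-2)}{24j^2}+O(j^{-3})\Big].\tag{6.3}$$

Let $\mathcal L$ be the span of the functions $s^\gamma\log^ls$ with $\gamma>\delta$. It is closed under products and under $I$. Define
$$\mathcal N=\{X:[X/s^k]_j=O(j^{k-b})\text{ for all }k\ge0\},\qquad\mathcal N'=\{X\in\mathcal N:[X/s]_j=O(j^{1-b-\delta})\}.$$
Division by $s$ takes partial sums of the coefficients. Hence every $X\in\mathcal N$ satisfies $X(1)=0$ and $\overline X(j)=-[X/s]_j$.

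**Lemma 6.1.** *If $X\in\mathcal N$ and $Y\in\mathcal N\cup\mathcal L$, then $XY\in\mathcal N'$ and $IX\in\mathcal N'$.*

*Proof.* First let $Y\in\mathcal N$. Splitting $\sum_m[X/s^k]_m[Y]_{j-m}$ at $m=j/2$ bounds it by
$$Cj^{k-b}|Y|_1+Cj^{-b}\sum_{m\le j}(m+1)^{k-b}=O(j^{k-b}).$$
By (5.1), $\overline{XY}(j)=O\big(j^{-b}\sum_{1\le l\le j}l^{1-b}+j^{2-2b}\big)=O(j^{1-b-\delta})$. So $XY\in\mathcal N'$.

For $Y\in\mathcal L$, we use the following observation. Let $u\ge0$ and $c\in\mathbb R$, and suppose that for all $k\ge0$,
$$[s^kV]_j=O(j^{u-1-k}),\qquad\sum_{l\le j}|[V]_l|=O(j^u),\qquad[\tilde X/s^k]_j=O(j^{k-c}).$$
Then $[V\tilde X]_j=O(j^{u-c})$. To see this, split $V$ at level $\lfloor j/4\rfloor$. The bound for $V^-\tilde X$ is immediate. For an integer $k>\max(c,0)$,
$$[V^+\tilde X]_j=[(s^kV^+)(\tilde X/s^k)]_j=O(j^{u-1-k}\cdot j^{k-c+1}).$$
Taking $V=Y$, $u=0$, $\tilde X=X/s^i$ and $c=b-i$, for each $i\ge0$, shows that $XY\in\mathcal N$. Taking $V=Y/s$, $u=1-\delta$, $\tilde X=X$ and $c=b$ shows that $XY\in\mathcal N'$.

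Finally, $V=IX$ satisfies $[V]_j=O(j^{-1-b})$ and $V(1)=0$, so $[V/s]_j=O(j^{-b})$. Differentiation in $z$ gives $kV/s^{k+1}=(V/s^k)'+X/s^k$. By induction, $[V/s^k]_j=O(j^{k-1-b})$ for all $k$. ∎

*Proof of Theorem 4.* For $p>1$, put $\phi_p=\Gamma(1-p)s^{p-1}$ if $p$ is not an integer, and $\phi_p=(-1)^ps^{p-1}\log s/(p-1)!$ if it is. The series for the exponential integral [6, §8.19] shows that $\int_1^\infty e^{-sx}x^{-p}dx-\phi_p$ is entire. Hence $Q-\sum_ic_i\phi_{a_i}$ has coefficients $w_j+O(2^{-j})$.

This function therefore has a Taylor polynomial $T$ of degree $\lfloor b\rfloor-1$ at $z=1$, and $T(1)=\rho$. Write $U=U_0+W$, where
$$U_0=\frac1{1-\rho}\Big(T-\rho+\sum_{i=1}^dc_i\phi_{a_i}\Big)\in\mathcal L .\tag{6.4}$$
Then $(1-\rho)[W]_j=w_j+O(2^{-j})$, and $W=o(s^{\lfloor b\rfloor-1})$ as $z\uparrow1$.

We show by induction on $k$ that $W\in\mathcal N$. Suppose that $[W/s^k]_j=O(j^{k-b})$. If $k<b-1$, these coefficients are summable with sum $0$, so their partial sums are $O(j^{k+1-b})$. If $k>b-1$, the same bound follows by direct summation.

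Let $\Pi_k^0\in\mathcal L$ be the result of replacing $U$ by $U_0$ in $\Pi_k$. Then $\Pi_1=\Pi_1^0+W$, and Lemma 6.1 gives $\Pi_k-\Pi_k^0\in\mathcal N'$ for $k\ge2$. By Remark 1.1, we can choose $n$ with $\eta_j^n\bar q_j=O(j^{-b})$. Then (1.6) becomes
$$P\{L_\mu>j\}=\sum_{k=1}^n\overline{\Pi_k^0}(j)+\frac{\bar w_j}{1-\rho}+O(j^{1-b-\delta}).$$
Polynomials in $s$ contribute nothing for large $j$. Applying (6.2) to the other terms completes the proof. ∎

The Hall/Weiss, Burr and folded Student tails with $a>1$ satisfy (6.1) with $b$ arbitrarily large. For these distributions, $P\{L_\mu>j\}$ therefore has a complete expansion in powers and logarithms. We now return to the setting of [16].

**Corollary 6.1.** *Suppose that (1.1) holds with $a>1$, and put $\kappa=\lambda^ar_1/(1-\rho)$. Then*
$$P\{L_\mu>j\}=\frac{\kappa}{a-1}\,j^{1-a}+(1+o(1))\frac{\lambda^{a+h}r_2}{(a+h-1)(1-\rho)}\,j^{1-a-h}L_0(j)+\Xi_j,$$
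*where*
$$\Xi_j=\begin{cases}\kappa\Big[\dfrac a2+\theta\Big(\rho+\dfrac1a\Big)+\dfrac{\lambda^2\beta_2}{1-\rho}+o(1)\Big]j^{-a},&a>2,\\[3mm](2\kappa^2+o(1))\,j^{-2}\log j,&a=2,\\[2mm]\Big[-\dfrac{\kappa^2\,\Gamma(1-a)^2}{\Gamma(3-2a)}+o(1)\Big]j^{2-2a},&1<a<2,\ a\ne\frac32,\\[3mm]\kappa\Big[\dfrac34+\theta\Big(\rho+\dfrac23\Big)+\dfrac{2m_*}{1-\rho}-4\pi\kappa^2+o(1)\Big]j^{-3/2},&a=\frac32 .\end{cases}$$
*In the last line, $m_*=\int_0^\infty x\big(f(x)-\lambda^{3/2}r_1x^{-3/2}\big)dx$, and we assume that $h>1/2$ or $r_2=0$. If $a=3/2$, $h\le1/2$ and $r_2\ne0$, the formula holds with $\Xi_j=0$.*

*Proof.* Condition (6.1) holds with $d=1$ and any $b\in(a,a+h)$, or any $b>a$ if $r_2=0$. If $r_2\ne0$, Karamata's theorem shows that $\bar w_j/(1-\rho)$ is the term containing $L_0$. If $r_2=0$, it is exponentially small. By (2.2),
$$\frac{\bar q_j-\bar w_j}{1-\rho}=\frac{\kappa}{a-1}\,\frac{\Gamma(j+2-a)}{j!}+O(2^{-j})=\frac\kappa{a-1}j^{1-a}+\kappa\Big(\frac a2-1\Big)j^{-a}+O(j^{-a-1}).\tag{6.5}$$
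The first three cases follow from (6.5) and Corollary 5.1.

Let $a=3/2$. Take $b$ close to $a+h$ (or large if $r_2=0$), and take $\delta$ close to $1/2$. The error in Theorem 4 is then absorbed by the stated $o$-terms. We have
$$U_0=-2\sqrt\pi\,\kappa s^{1/2}+u_1s+O(s^2),$$
with $u_1=-m_*/(1-\rho)$ when $b>2$. After $s^{1/2}$, the first non-polynomial term of $\sum_k\Pi_k^0$ is $s^{3/2}$. It comes from $U_0^2+U_0^3-(1+\rho\theta)sU_0-\theta IU_0$, and its coefficient is
$$2\sqrt\pi\,\kappa\big[-2u_1-4\pi\kappa^2+1+\theta(\rho+2/3)\big].$$
The tail of $s^{3/2}$ is asymptotic to $j^{-3/2}/(2\sqrt\pi)$. As in (6.5), the term in $s^{1/2}$ contributes $2\kappa j^{-1/2}-\frac14\kappa j^{-3/2}+O(j^{-5/2})$. This gives the last line. If $h\le1/2$ and $r_2\ne0$, terms of order $j^{-3/2}$ are absorbed by the term containing $L_0$. ∎

**Remark 6.1.** For $a>2$, Theorem 1 of [16] has $a/2-1$ where Corollary 6.1 has $a/2$. In Section 5 of [16], the probability of more than $j$ Poisson arrivals in a random time is computed with the kernel $\pi_{j+1}$. The correct kernel is $\pi_j$, as the case $j=0$ shows. The constant stated there is therefore the one for $P\{L_\mu>j+1\}$.

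## 7 Concluding remarks and numerical results

Under Assumption S, we have expanded the point and tail probabilities of $L_\mu$ to arbitrary order. The proofs remain valid for $\theta=0$, which is the ordinary $M/G/1$ queue. All estimates are for fixed $\lambda$, $\mu$ and $F_\beta$. The necessity of Assumption S concerns (1.5), and is not claimed for (1.6) alone.

The remainder in (1.6) cannot be improved in general, for any $n$. Take $\bar F_\beta(t)=t^{-a}$ for $t\ge1$, with $a\in(1,2)$ irrational, and take $\sigma_j=j$. The lowest power in $\Pi^0_{n+1}$ is $s^{(n+1)(a-1)}$, and it comes only from $U_0^{n+1}$. By the proof of Theorem 4 with $b$ large, $|\overline{\Pi_{n+1}}(j)|\asymp j^{-(n+1)(a-1)}\asymp\eta_j^n\bar q_j$.

Finally, we compute the third term for the example used in [16], namely $\bar F_\beta(t)=\frac12t^{-5/2}(1+t^{-2})$ for $t\ge1$. Here $\beta_1=31/21$, $\beta_2=17/5$ and $\kappa=\lambda^{5/2}/(2(1-\rho))$. Formula (6.4) gives
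$$U_0=\kappa\phi_{5/2}+\kappa\lambda^2\phi_{9/2}+u_1s+u_2s^2+\cdots,\qquad u_1=-\frac{\lambda^2\beta_2}{2(1-\rho)},\qquad u_2=-\frac{\lambda^3}{6(1-\rho)},$$
where the omitted terms are higher integer powers of $s$. Terms of even degree in the $\phi$'s are polynomials, and terms of degree three or more are $O(s^{9/2})$. By (2.1), the part linear in $\phi_{5/2}$ is
$$\kappa\phi_{5/2}\,(1+g_1s+g_2s^2+\cdots)(1+b_1s+b_2s^2+\cdots),$$
where
$$\begin{aligned}g_1&=u_1-\rho(1+\theta),&g_2&=u_2+u_1^2-(1+\rho\theta+\theta/2)u_1+\theta\rho^2(1+\theta/2),\\ b_1&=u_1-(1-\rho)-\tfrac25\theta,&b_2&=u_2+u_1^2-\rho(1-\rho)-\tfrac47\theta u_1 .\end{aligned}$$
Using (6.2) and (6.3), we obtain
$$P\{L_\mu>j\}=\tfrac23\kappa\,j^{-3/2}\big[1+A_1j^{-1}+A_2j^{-2}+O(j^{-3})\big],$$
$$A_1=\tfrac38-\tfrac32(g_1+b_1),\qquad A_2=\tfrac{25}{128}-\tfrac{45}{16}(g_1+b_1)+\tfrac{15}4(g_2+g_1b_1+b_2)+\tfrac37\lambda^2 .$$

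**Table 1.** Coefficients for $\mu=0.2$ and $\lambda=\rho/\beta_1$.

| $\rho$ | $2\kappa/3$ | $A_1$ according to [16] | $A_1$ | $A_2$ |
|---|---|---|---|---|
| 0.4 | 0.02123 | 3.709 | 5.209 | 24.63 |
| 0.6 | 0.08777 | 10.102 | 11.602 | 124.3 |
| 0.8 | 0.36034 | 32.251 | 33.751 | 1038 |

For instance, at $\rho=0.8$ and $j=100$, the second term is about 34% of the first, and the third term is still about 10% of it.

## References

1. H. Albrecher, C. Hipp and D. Kortschak, Higher-order expansions for compound distributions and ruin probabilities with subexponential claims, *Scand. Actuar. J.* (2010), 105–135.
2. S. Asmussen, S. Foss and D. Korshunov, Asymptotics for sums of random variables with local subexponential behaviour, *J. Theoret. Probab.* 16 (2003), 489–518.
3. Ph. Barbe and W. P. McCormick, Asymptotic expansions for infinite weighted convolutions of heavy tail distributions and applications, arXiv:math/0412537.
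4. Ph. Barbe, W. P. McCormick and C. Zhang, Asymptotic expansions for distributions of compound sums of light subexponential random variables, arXiv:math/0604378.
5. N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.
6. *Digital Library of Mathematical Functions*, National Institute of Standards and Technology.
7. J. Chover, P. Ney and S. Wainger, Functions of probability measures, *J. Analyse Math.* 26 (1973), 255–302.
8. G. I. Falin and J. G. C. Templeton, *Retrial Queues*, Chapman & Hall, 1997.
9. P. Flajolet and A. Odlyzko, Singularity analysis of generating functions, *SIAM J. Discrete Math.* 3 (1990), 216–240.
10. S. Foss, D. Korshunov and S. Zachary, *An Introduction to Heavy-Tailed and Subexponential Distributions*, Springer, 2011.
11. J. L. Geluk and A. G. Pakes, Second order subexponential distributions, *J. Austral. Math. Soc. Ser. A* 51 (1991), 73–87.
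12. R. Grübel, On subordinated distributions and generalized renewal measures, *Ann. Probab.* 15 (1987), 394–415.
13. C. Klüppelberg, Subexponential distributions and integrated tails, *J. Appl. Probab.* 25 (1988), 132–141.
14. J. Lin, Second order subexponential distributions with finite mean and their applications to subordinated distributions, arXiv:1011.3642.
15. B. Liu, J. Min and Y. Q. Zhao, Refined tail asymptotic properties for the $M^X/G/1$ retrial queue, arXiv:1801.02525.
16. B. Liu and Y. Q. Zhao, Second order asymptotic properties for the tail probability of the number of customers in the $M/G/1$ retrial queue, arXiv:1801.09607 (version dated December 25, 2018).
17. H. Masuyama, Subexponential tail equivalence of the queue length distributions of BMAP/GI/1 queues with and without retrials, arXiv:1310.4608.
18. E. Omey and E. Willekens, Second order behaviour of the tail of a subordinated probability distribution, *Stochastic Process. Appl.* 21 (1986), 339–351.
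19. E. Omey and E. Willekens, Second-order behaviour of distributions subordinate to a distribution with finite mean, *Comm. Statist. Stochastic Models* 3 (1987), 311–342.
20. W. Shang, L. Liu and Q.-L. Li, Tail asymptotics for the queue length in an $M/G/1$ retrial queue, *Queueing Systems* 52 (2006), 193–198.
21. E. Willekens and J. L. Teugels, Asymptotic expansions for waiting time probabilities in an $M/G/1$ queue with long-tailed service time, *Queueing Systems* 10 (1992), 295–311.
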